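# On the Sharp Tracking Error of Proximal Primal–Dual Dynamics in Time-Dependent Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-time-scale primal–dual flow of Vaquero and Cortés for time-dependent nonconvex programs, which has time constants $\epsilon_1,\epsilon_2$ and Tikhonov weights $\alpha^2,\nu$. First, we confine the multipliers to a box and assume no constraint qualification. We show that the flow tracks a KKT curve if and only if the curve consists of local minimizers of the exact penalty and is isolated among its stationary points. Under an error bound, we then prove that the tracking error is $O(\sqrt{\epsilon_2}+\sqrt{\epsilon_1/\epsilon_2}+\alpha+\nu)$. If the active constraint gradients are also linearly independent, it is $O(\epsilon_2+\alpha^2+\nu)$. Each estimate is attained by a single problem for all small parameter values. The optimal accuracies are thus of order $\epsilon_1^{1/4}$ and $\epsilon_1$, whereas the earlier theorem certifies $\epsilon_1^{1/5}$ under stronger hypotheses. The upper bounds extend to additive disturbances and to the forward Euler scheme.

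## 1. Introduction

**Problem and motivation.** When a network operates near capacity, constraints become active and inactive as the load changes, and several of them may describe the same bottleneck. The active gradients are then linearly dependent. The multipliers need not be unique and may jump, although the optimizer moves continuously. An online method should keep following the optimizer through such events.

Vaquero and Cortés [15] couple a fast primal–dual state, with time constant $\epsilon_1$, to a slow proximal center, with time constant $\epsilon_2$. They add dual and primal Tikhonov terms with weights $\alpha^2$ and $\nu$. Their local tracking theorem [15, §7.3] assumes the linear independence constraint qualification (LICQ) and the strong second-order sufficient condition (SSOSC). It requires $\epsilon_1\lesssim\alpha^2\nu\epsilon_2$, and its bound on the steady error has order $\epsilon_2/\nu^2+\alpha^2+\nu$. The best accuracy it certifies is therefore of order $\epsilon_1^{1/5}$.

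**Degenerate problems call for a different measure of error.** Two obstacles arise if one measures the distance to the inner saddle point. First, without LICQ this point need be neither unique nor continuous in time. Second, the contraction modulus of the inner flow is $\alpha^2$, which ties speed to bias. We use a duality gap instead, because it is Lipschitz in time whatever the multipliers do. We treat both Tikhonov terms as disturbances.

### 1.1. Statement of contributions

We answer four questions. Throughout, $\alpha=\nu=0$ is allowed.

- *Which solution curves does the flow track?* Theorem 5.8(i) gives a necessary and sufficient condition. It involves no constraint qualification and no second-order condition, and the initial multiplier may lie anywhere in a box. Under the Mangasarian–Fromovitz constraint qualification (MFCQ), trajectories that start near a KKT pair never reach the cap of the box. The guarantees then hold for the unmodified flow of [15] (Corollary 5.10).

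- *How large is the error?* Under an error bound it is $O(\sqrt{\epsilon_2}+\sqrt{\epsilon_1/\epsilon_2}+\alpha+\nu)$. Under the hypotheses of [15] it is $O(\epsilon_2+\alpha^2+\nu)$, and a fixed ratio $\epsilon_1/\epsilon_2$ suffices (Theorem 5.8(ii)–(iii)).

- *Can these estimates be improved?* They cannot for this flow. Theorem 6.1 matches every term and so identifies the optimal tuning.

- *Do they survive discretization?* With one gradient evaluation per sampling period $\Delta$, the error is $O(\Delta^{1/4})$ under the error bound, and $O(\Delta)$ if LICQ also holds (Proposition 5.11).

## 2. Related work

### 2.1. Nonconvex solution tracking

The closest results are [15] and the running primal–dual method of Tang, Dall'Anese, Bernstein, and Low [13]. The latter assumes a Lipschitz primal–dual KKT curve and enough convexity of the Lagrangian near it, and its bound contains a regularization bias. We need none of these.

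Newton-type continuation tracks strongly regular solutions, with higher-order accuracy when the data are smooth in time [5, 16]. Kungurtsev and Jäschke [8] allow nonunique bounded multipliers by solving a linear system, a quadratic program, and a linear program at each step. These methods use second derivatives, while the flow studied here does not.

The sufficiency part of Theorem 5.8(i) is a practical-stability statement of the kind familiar from singular perturbation theory [14].

### 2.2. Proximal smoothing for fixed problems

Proximal convexification goes back to Bertsekas [2]. For frozen data and $\alpha=\nu=0$, the flow is the continuous-time form of the smoothed descent–ascent methods of Zhang and Luo [17] and Zhang, Xiao, Sun, and Luo [18]. Our function $U+W$ is their potential. Lemma 5.6 and the first estimate of Lemma 5.5 are analogues of their descent estimates and dual error bounds. The exponent $1/4$ also appears in their stationarity rate.

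Zhu and Li [19] truncate the multipliers of nonlinear constraints and show that the truncation is inactive at selected iterates under MFCQ. Tight complexity bounds for smoothed and perturbed methods are studied in [9]. These works bound the effort needed to find an approximately stationary point of a fixed problem. We bound the distance to a prescribed moving minimizer at every time, and prove a converse and matching lower bounds.

### 2.3. Degenerate programs

Anitescu [1] showed that MFCQ and quadratic growth isolate a minimizer among KKT points, even when no augmented Lagrangian is locally convex. Section 4.1 uses a variant of his example. Proposition 5.3 is a stability statement in the tradition of Kojima [7] and Robinson [12], who also showed that minimizers can fail to be Lipschitz without LICQ.

## 3. Notation and preliminaries

| Symbol | Meaning |
|---|---|
| $z=(x,y,\ell)$, $y=(p,q)$ | Primal state, multipliers, and proximal center |
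| $\hat x(t)$, $\mathcal M(t)$ | Reference curve and its KKT multipliers in the box $Y$ |
| $c$, $\Lambda$ | Proximal parameter and multiplier cap |
| $F_t$, $\varphi_t$ | Exact penalty and its Moreau envelope |
| $U$, $W$ | Outer and inner gaps |

### 3.1. Basic definitions

**Constants.** The letter $C$ denotes constants that may depend on the problem, on $\Lambda$, and on $c$. They never depend on time, the initial state, the disturbances, or $\epsilon_1,\epsilon_2,\alpha,\nu$. Unmarked norms are Euclidean, and $v_+$ is the positive part of $v$.

**Regularity conditions.** For constraints $h=0$, $g\le0$, write $G=(h,g)$. The columns of $\nabla G$ are the constraint gradients.

- LICQ means that the active gradients are linearly independent.
- MFCQ means that no nonzero $y=(p,q)$ satisfies $q\ge0$, $q^Tg=0$, and $\nabla G\,y=0$.
- SSOSC at a KKT pair means that the Hessian of the Lagrangian is positive definite on the subspace orthogonal to all $\nabla h^i$ and to those $\nabla g^i$ with $q^i>0$.

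### 3.2. Projected dynamics

Let $Y=[-\Lambda,\Lambda]^{n_1}\times[0,\Lambda]^{n_2}$, and let $D>0$ be its diameter. We write $[v]_y$ for the projection of $v$ onto the tangent cone of $Y$ at $y$. It satisfies
$$\langle v,[v]_y\rangle=\|[v]_y\|^2,\qquad \langle y'-y,v\rangle\le\langle y'-y,[v]_y\rangle\quad(y'\in Y).\tag{3.1}$$
A projected system with a Lipschitz field and bounded measurable forcing has a unique solution, which is Lipschitz on compact intervals [3, Chapter III].

## 4. Problem formulation and motivating questions

For $t\in[0,t_f]$, consider
$$\min_{x\in\mathbb R^m}f_t(x)\quad\text{s.t.}\quad h_t(x)=0,\quad g_t(x)\le0,\tag{4.1}$$
with Lagrangian $\mathcal L^t(x,y)=f_t(x)+y^TG_t(x)$. We study the flow
$$\begin{aligned}
\epsilon_1\dot x&=-\nabla_x\mathcal L^t(x,y)-(x-\ell)/c+e_x,\\
\epsilon_1\dot y&=[G_t(x)-\alpha^2y+e_y]_y,\\
\epsilon_2\dot\ell&=(x-\ell)/c-\nu\ell+e_\ell.
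\end{aligned}\tag{4.2}$$
Here $\alpha,\nu\ge0$, and the disturbances are measurable with $\|(e_x,e_y)\|\le\delta_1$ and $\|e_\ell\|\le\delta_2$. The flow of [15] is the case $\Lambda=\infty$. Set
$$\rho=\epsilon_1/\epsilon_2,\qquad \eta=\epsilon_2+\rho+\alpha^2+\nu^2+\delta_1+\delta_2^2.$$

The penalty associated with $Y$ is
$$F_t(x)=\max_{y\in Y}\mathcal L^t(x,y)=f_t(x)+\Lambda\|h_t(x)\|_1+\Lambda\|g_t(x)_+\|_1.$$
Let $Y_t(x)$ be the set of maximizers, and let $\partial F_t(x)=\{\nabla_x\mathcal L^t(x,y):y\in Y_t(x)\}$. We call $x$ *stationary* if $0\in\partial F_t(x)$. A feasible point is stationary exactly when it has a KKT multiplier in $Y$.

### 4.1. Why weaker hypotheses are needed

Let $Q_1,\dots,Q_4$ be the quadratic forms $\pm(a^2-b^2)-\frac12(a^2+b^2)$ and $\pm2ab-\frac12(a^2+b^2)$. Consider
$$\min x_3\quad\text{s.t.}\quad Q_i(x_1-t,x_2)\le x_3,\quad i=1,\dots,4.\tag{4.3}$$
Since $\max_iQ_i\ge\frac15(a^2+b^2)$, the unique minimizer is $(t,0,0)$. Its multipliers fill a simplex. For each of them, the Hessian of the Lagrangian has trace $-2$ on the plane $x_3=0$, which is orthogonal to every constraint gradient.

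Thus LICQ fails, SSOSC fails for every multiplier, and quadratic augmentation cannot restore convexity. Neither [13] nor [15] applies. Theorem 5.8(ii) does apply, as Appendix B verifies.

## 5. Local convexification without constraint qualifications

### 5.1. Local model and assumptions

The following assumption is in force throughout.

**Assumption 5.1 (Temporal regularity and bounded multipliers).** The curve $\hat x:[0,t_f]\to\mathbb R^m$ is continuous. Each $\hat x(t)$ is a KKT point of (4.1) whose set $\mathcal M(t)$ of multipliers in $Y$ is nonempty. Near the graph of $\hat x$, the data and their first two $x$-derivatives are jointly continuous. The data and their gradients are locally Lipschitz in $t$, uniformly in $x$.

Choose $\bar r\in(0,1]$ so that this regularity holds for $\|x-\hat x(t)\|\le2\bar r$. Multiply the data by a smooth cutoff that is supported in this tube and equals one near the tube of radius $\bar r$. Our trajectories will stay in the smaller tube, so the cutoff does not affect them.

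There is then $M\ge1$ such that, on $\mathbb R^m\times Y$,
$$\|\nabla_x\mathcal L^t\|,\ \|\nabla^2_{xx}\mathcal L^t\|,\ \|\nabla G_t\|\le M,\qquad |\mathcal L^s-\mathcal L^t|,\ \operatorname{Lip}_{(x,y)}(\mathcal L^s-\mathcal L^t)\le M|s-t|.\tag{5.1}$$
We fix
$$0<c\le \bar r/(32M).\tag{5.2}$$

**Definition 5.2 (Isolation and error bound).** Both conditions below require each $\hat x(t)$ to be a local minimizer of $F_t$. In addition, for some $r\in(0,\bar r]$ and $\sigma>0$ independent of $t$, they require the following.

- **(I)** $\hat x(t)$ is the only stationary point of $F_t$ within distance $r$.
- **(EB)** $\operatorname{dist}(0,\partial F_t(x))\ge\sigma\|x-\hat x(t)\|$ whenever $\|x-\hat x(t)\|\le r$.

Clearly (EB) implies (I). The next result is proved in Appendix A.

**Proposition 5.3 (Second-order sufficiency gives the error bound).** Suppose that, for some $\Lambda_0<\Lambda$, every $\mathcal M(t)$ contains a point with $\|y\|_\infty\le\Lambda_0$. If SSOSC holds at $(\hat x(t),y)$ for all $t$ and all $y\in\mathcal M(t)$, then (EB) holds.

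In particular, the hypotheses of [15] imply Assumption 5.1 and (EB) for all large $\Lambda$.

### 5.2. Local envelope and gap functions

Define
$$K_t(z)=\mathcal L^t(x,y)+\frac{\|x-\ell\|^2}{2c},\qquad d_t(y,\ell)=\min_xK_t(z),\qquad \varphi_t(\ell)=\min_x\Big\{F_t(x)+\frac{\|x-\ell\|^2}{2c}\Big\}.$$
In $x$, the function $K_t$ is $\frac1{2c}$-strongly convex with a $\frac2c$-Lipschitz gradient. The two minima are therefore attained at unique points $u=u_t(y,\ell)$ and $w=w_t(\ell)$. Both depend continuously on all arguments. Uniformly in $t$, $u$ is Lipschitz in $(y,\ell)$ and $w$ is $2$-Lipschitz in $\ell$.

By the minimax theorem, $\varphi_t=\max_{y\in Y}d_t$, and every maximizer $y^*$ satisfies $u_t(y^*,\ell)=w$ and $y^*\in Y_t(w)$. Danskin's theorem gives
$$\nabla_yd_t=G_t(u),\qquad\nabla_\ell d_t=\frac{\ell-u}{c},\qquad\nabla\varphi_t(\ell)=\frac{\ell-w}{c}\in\partial F_t(w).\tag{5.3}$$
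The critical points of $\varphi_t$ are the stationary points of $F_t$, and the two functions agree there. At $\ell=\hat x(t)$, the maximizers $y^*$ form $\mathcal M(t)$.

The outer and inner gaps are
$$U_t(\ell)=\varphi_t(\ell)-F_t(\hat x(t)),\qquad W_t(z)=(K_t-d_t)+(\varphi_t-d_t)\ge0.$$
Strong convexity gives $K_t-d_t\ge\|x-u\|^2/(4c)$. Also $\varphi_t=K_t(w,y,\ell)+\langle y^*-y,G_t(w)\rangle$, and each term of this inner product is nonnegative because $Y$ is a box. Hence
$$\varphi_t-d_t\ge\frac{\|w-u\|^2}{4c}+\sum_i|y^{*i}-y^i|\,|G_t^i(w)|,\qquad \|x-u\|+\|u-w\|\le\sqrt{8cW}.\tag{5.4}$$
By (5.3),
$$\nabla W=\big(\nabla_xK_t,\ G_t(x)-2G_t(u),\ (2u-x-w)/c\big).\tag{5.5}$$
This gradient is Lipschitz in $z$. At $\hat z=(\hat x(t),\hat y,\hat x(t))$ with $\hat y\in\mathcal M(t)$, we have $W=0$ and $\nabla W=(0,-G_t(\hat x(t)),0)$. Therefore
$$W_t(z)\le|q^Tg_t(\hat x(t))|+C\|z-\hat z\|^2.\tag{5.6}$$

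**Lemma 5.4 (Uniform growth of the envelope).** Assume (I). There are $r_1\in(0,\bar r/4]$ and a nondecreasing function $\chi$, positive on $(0,\infty)$, such that
$$\|\nabla\varphi_t(\ell)\|\ge\chi(s),\qquad \bar\chi(s):=\int_0^s\chi\ \le\ U_t(\ell)\le\frac{s^2}{2c}$$
whenever $s=\|\ell-\hat x(t)\|\le r_1$. Under (EB) one may take $\chi(s)=s/(c+1/\sigma)$. Moreover, $t\mapsto F_t(\hat x(t))$ is $M$-Lipschitz.

*Proof.* Let $\chi(s)$ be the minimum of $\|\nabla\varphi_t(\ell)\|$ over all $(t,\ell)$ with $\min\{s,r/2\}\le\|\ell-\hat x(t)\|\le r/2$. It is positive for $s>0$ by compactness. Under (EB), (5.3) gives
$$\|\ell-\hat x\|\le\|\ell-w\|+\|w-\hat x\|\le(c+1/\sigma)\|\nabla\varphi_t(\ell)\|$$
for $\|\ell-\hat x\|\le r/2$, so the linear choice also works. The upper bound on $U$ follows by testing $x=\hat x(t)$ in the definition of $\varphi_t$.

For the lower bound, fix $t$. We use the classical length estimate for gradient curves. Since $\varphi_t(\ell)\ge F_t(w)$, the point $\hat x$ is a local minimizer of $\varphi_t$. It is also an isolated critical point, so it is asymptotically stable for $\ell'=-\nabla\varphi_t(\ell)$.

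Let $\Omega$ be the set of points whose orbits stay in the open ball $B(\hat x;r/2)$ and converge to $\hat x$. This set is open and forward invariant. Integrating along the orbit of $\ell\in\Omega$ gives
$$U_t(\ell)=\int_0^\infty\|\nabla\varphi_t\|\,\|\ell'\|\ \ge\ \bar\chi(\|\ell-\hat x\|).$$

Choose $r_1\le r/4$ with $r_1^2/(2c)\le\bar\chi(r/4)$, and let $B_1$ be the closed ball of radius $r_1$ about $\hat x$. Since $U$ decreases along orbits, every orbit starting in $\Omega\cap B_1$ stays within $r/4$ of $\hat x$. A limit of such orbits does the same, and so converges to the only critical point there. Thus $\Omega\cap B_1$ is nonempty, open, and closed in $B_1$, and hence equals $B_1$.

Finally, for $t'$ near $t$,
$$F_{t'}(\hat x(t'))\le\varphi_{t'}(\hat x(t))\le F_t(\hat x(t))+M|t'-t|.$$
Exchanging $t$ and $t'$ proves the last claim. ∎

Let $\partial_t^+$ denote the upper right Dini derivative in the explicit time argument, and set $\Theta=(\partial_t^+U)_++(\partial_t^+W)_+$. Under (I), (5.1) and Lemma 5.4 give $\Theta\le6M$. Under LICQ more is true.

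**Lemma 5.5 (Gaps under LICQ).** Assume (EB) and LICQ along $\hat x$, and write $\mathcal M(t)=\{\hat y(t)\}$. After reducing $r_1$, for $\|\ell-\hat x(t)\|\le r_1$,
$$\|y-y^*\|\le C\sqrt W,\qquad\|y^*-\hat y(t)\|\le C\sqrt U,\qquad\Theta\le C\sqrt{U+W}.$$

*Proof.* By LICQ, the quantity $\|\nabla G_t(w)\zeta\|+\sum_i|\zeta^i||G^i_t(w)|$ is positive for unit vectors $\zeta$ when $w=\hat x(t)$. By compactness and homogeneity it is at least $\|\zeta\|/C$ on a tube, which contains $w_t(\ell)$ if $r_1$ is small.

Take $\zeta=y-y^*$. Then
$$\nabla G_t(w)\zeta=\nabla_xK_t(w,y,\ell)-\nabla_xK_t(u,y,\ell),$$
which has norm at most $2\|w-u\|/c$. With (5.4) and $\|\zeta\|\le D$, this yields $\|y-y^*\|^2\le C(\varphi_t-d_t)$. This proves the first estimate. It also shows that $y^*=y_t^*(\ell)$ is unique, and hence continuous. Taking $y=\hat y(t)$ and using (5.6) gives $\|y^*-\hat y\|\le C\|\ell-\hat x\|\le C\sqrt U$.

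For the last estimate, let $s>t$ be close to $t$ and put $\Gamma=\mathcal L^s-\mathcal L^t$. The saddle inequalities give
$$K_s-K_t=\Gamma(x,y),\qquad d_s-d_t\ge\Gamma(u_s,y),\qquad\varphi_s-\varphi_t\le\Gamma(w_t,y_s^*).$$
Since $U_t(\hat x(s))\ge0$, they also give
$$F_s(\hat x(s))-F_t(\hat x(t))\ge(\varphi_s-\varphi_t)(\hat x(s))\ge\Gamma\big(\hat x(s),y_t^*(\hat x(s))\big).$$
The function $\Gamma$ is $M(s-t)$-Lipschitz. Dividing by $s-t$ and letting $s\downarrow t$, we obtain
$$\partial_t^+W\le M\big(\|x-u\|+\|w-u\|+\|y^*-y\|\big),\qquad\partial_t^+U\le M\big(\|w-\hat x\|+\|y^*-\hat y\|\big).$$
These are at most $C\sqrt W$ and $C\sqrt U$, respectively. ∎

### 5.3. Two-time-scale flow and local tracking

We collect the regularization and the disturbances in $\xi_1=(e_x,e_y-\alpha^2y)$ and $\xi_2=e_\ell-\nu\ell$. Along a solution, put
$$\gamma=\|\nabla\varphi_t(\ell)\|,\qquad R^2=\|\nabla_xK_t\|^2+\|\epsilon_1\dot y\|^2.$$

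**Lemma 5.6 (Dissipation).** Almost everywhere along any solution of (4.2),
$$\epsilon_2\langle\nabla U,\dot\ell\rangle\le-\tfrac12\gamma^2+\tfrac8cW+\|\xi_2\|^2,\tag{5.7}$$
$$\epsilon_2\langle\nabla W,\dot z\rangle\le-\tfrac1\rho\big(\tfrac12R^2-\|\xi_1\|^2\big)+\tfrac14\gamma^2+\tfrac{18}cW+\|\xi_2\|^2,\tag{5.8}$$
$$W\le2cR^2+\|y-y^*\|\,(R+\|\xi_1\|).\tag{5.9}$$

*Proof.* Let $\omega=\sqrt{8W/c}$. By (5.4) and (5.5), both $\|x-w\|/c$ and $\|\nabla_\ell W\|$ are at most $\omega$. The slow equation reads
$$\epsilon_2\dot\ell=-\nabla\varphi_t+(x-w)/c+\xi_2.$$
Young's inequality then gives (5.7), and also
$$\epsilon_2\langle\nabla_\ell W,\dot\ell\rangle\le\omega(\gamma+\omega+\|\xi_2\|)\le\tfrac14\gamma^2+\tfrac94\omega^2+\|\xi_2\|^2.$$

Let $v=\epsilon_1\dot y$. By (5.5) and (3.1),
$$\epsilon_1\langle\nabla_{(x,y)}W,(\dot x,\dot y)\rangle=-R^2+\langle(\nabla_xK_t,v),\xi_1\rangle+2\langle G_t(x)-G_t(u),v\rangle.$$
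We have $\|G_t(x)-G_t(u)\|\le2cM\|\nabla_xK_t\|\le\frac14\|\nabla_xK_t\|$. The right side is therefore at most
$$-\tfrac34R^2+R\|\xi_1\|\le-\tfrac12R^2+\|\xi_1\|^2,$$
which proves (5.8).

Finally, $W=2(K_t-d_t)+(\varphi_t-K_t)$. Strong convexity gives $K_t-d_t\le c\|\nabla_xK_t\|^2$. Since $\varphi_t\le K_t(x,y^*,\ell)$, (3.1) gives
$$\varphi_t-K_t\le\langle y^*-y,G_t(x)\rangle\le\|y^*-y\|(\|v\|+\|\xi_1\|).$$
This proves (5.9). ∎

A solution on $[t_0,t_f]$ is *$r_0$-admissible* if $y(t_0)\in Y$ and both $x(t_0)$ and $\ell(t_0)$ lie within $r_0$ of $\hat x(t_0)$. Its error and its initial error $E_0$ are defined by
$$\mathcal E(t)=\|x(t)-\hat x(t)\|+\|\ell(t)-\hat x(t)\|,$$
$$E_0^2=\mathcal E(t_0)^2+\operatorname{dist}(y(t_0),\mathcal M(t_0))^2+|q(t_0)^Tg_{t_0}(\hat x(t_0))|.$$

**Definition 5.7 (Tracking).** The flow *tracks* $\hat x$ if there is $r_0>0$ with the following property. For every $\varepsilon>0$ there are $\eta_0,T>0$ such that, whenever $\eta\le\eta_0$, every $r_0$-admissible solution, with any initial time $t_0$, satisfies
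$$\|x(t)-\hat x(t)\|\le\bar r\ \text{ on }[t_0,t_f],\qquad \mathcal E(t)\le\varepsilon\ \text{ on }[t_0+T\epsilon_2,t_f].$$

**Theorem 5.8 (Local tracking without constraint qualifications).** Let Assumption 5.1 and (5.2) hold.

**(i)** The flow (4.2) tracks $\hat x$ if and only if (I) holds.

**(ii)** If (EB) holds, there are $r_0,\eta_0,a,C>0$ such that, for $\eta\le\eta_0$, every $r_0$-admissible solution satisfies on $[t_0,t_f]$
$$\mathcal E(t)\le C\Big(e^{-a(t-t_0)/\epsilon_2}E_0+\sqrt{\epsilon_2}+\sqrt{\epsilon_1/\epsilon_2}+\alpha+\nu+\sqrt{\delta_1}+\delta_2\Big).$$

**(iii)** If LICQ also holds along $\hat x$, the constants can be chosen so that
$$\mathcal E(t)+\|y(t)-\hat y(t)\|\le C\Big(e^{-a(t-t_0)/\epsilon_2}E_0+\epsilon_2+\alpha^2+\nu+\delta_1+\delta_2\Big).$$

*Proof.* Steps 1–3 assume (I). While $\|\ell-\hat x\|\le r_1$, we have $\|\xi_i\|\le\bar\delta_i$, where
$$\bar\delta_1=\delta_1+D\alpha^2,\qquad\bar\delta_2=\delta_2+\nu\big(1+\max_t\|\hat x(t)\|\big).$$
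We take $\eta$ so small that both are at most one.

*Step 1: a Lyapunov function with a dead zone.* Fix $\lambda\in(0,1]$ and set
$$N=\frac{27}{\lambda c},\qquad W_0=(8+3D)\bar\delta_1+64D^2N\rho,\qquad V=U+\lambda(W-W_0)_+.$$
We claim that, for $\rho\le1/(16cN)$,
$$W>W_0\quad\Longrightarrow\quad\tfrac12R^2-\|\xi_1\|^2\ge N\rho W.\tag{5.10}$$
If $R\le2\bar\delta_1$, then (5.9) gives $W\le W_0$. So $W>W_0$ forces $R>2\bar\delta_1$, and the left side of the claimed inequality is at least $R^2/4$. Now (5.9) gives $W\le2cR^2+2DR$, whence
$$R^2\ge\min\Big\{\frac W{4c},\frac{W^2}{16D^2}\Big\}\ge4N\rho W.$$
This proves (5.10).

The gaps are Lipschitz in $t$, and their $z$-gradients are jointly continuous. Along a solution we therefore have $\dot W\le\langle\nabla W,\dot z\rangle+\partial_t^+W$ almost everywhere, and likewise for $U$.

Where $W>W_0$, add (5.7) to $\lambda$ times (5.8) and use (5.10). Where $W\le W_0$, the derivative of $(W-W_0)_+$ vanishes almost everywhere, and we use (5.7) alone. In both cases,
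$$\epsilon_2\dot V\le-\tfrac14\gamma^2-W+\tfrac9cW_0+2\bar\delta_2^2+\epsilon_2\Theta.\tag{5.11}$$

*Step 2: invariance and sufficiency.* Let $v_0=\bar\chi(r_1)/2$, and choose $r_0\le r_1/2$ with $r_0^2/c\le v_0$. By (5.6), $W$ is bounded over all admissible initial states. Fix $\lambda$ so that $\lambda W\le v_0/2$ for all of them. Then
$$V(t_0)\le U(t_0)+\lambda W(t_0)\le\min\{v_0,CE_0^2\}.$$

Put $\psi(v)=\min\{\frac14\chi(\sqrt{cv})^2,\,v/2\}$. Either $U\ge V/2$ or $W\ge V/2$, so Lemma 5.4 gives $\frac14\gamma^2+W\ge\psi(V)$. Since $\Theta\le6M$, (5.11) becomes
$$\epsilon_2\dot V\le-\psi(V)+C\eta.$$
Let $v\in(0,v_0]$ and $C\eta\le\psi(v)/2$. As long as $\|\ell-\hat x\|\le r_1$, it follows that
$$V(t)\le\max\Big\{v,\ V(t_0)-\frac{\psi(v)(t-t_0)}{2\epsilon_2}\Big\}.\tag{5.12}$$
In particular $U\le v_0<\bar\chi(r_1)$, so $\|\ell-\hat x\|$ never reaches $r_1$.

To confine $x$, note that
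$$\frac d{dt}(x-\ell)=-\Big(\frac1{\epsilon_1}+\frac1{\epsilon_2}\Big)\frac{x-\ell}c+\frac{e_x-\nabla_x\mathcal L^t}{\epsilon_1}-\frac{\xi_2}{\epsilon_2}.\tag{5.13}$$
The last two numerators have norm at most $M+1$. Hence $\|x-\ell\|\le\max\{2r_0,c(M+1)\}\le\bar r/4$, and $x$ stays within $\bar r/2$ of $\hat x$.

By Lemma 5.4 and (5.4),
$$\bar\chi(\|\ell-\hat x\|)\le V,\qquad W\le V/\lambda+W_0,\qquad\|x-\hat x\|\le\sqrt{8cW}+2\|\ell-\hat x\|.\tag{5.14}$$
Given $\varepsilon$, choose $v$ small, then $T=2v_0/\psi(v)$, and then $\eta_0$ small. Estimates (5.12) and (5.14) show that the flow tracks $\hat x$.

*Step 3: rates.* Under (EB), $\chi$ is linear, so there is $a>0$ with
$$\tfrac14\gamma^2+W\ge8a(U+W).\tag{5.15}$$
Thus $\epsilon_2\dot V\le-2aV+C\eta$. Scalar comparison and (5.14) prove (ii).

Now assume LICQ as well. Lemma 5.5 and (5.9) give $W\le2cR^2+C\sqrt W(R+\|\xi_1\|)$. Hence there is a constant $\kappa$ with
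$$W\le\kappa(R+\|\xi_1\|)^2.\tag{5.16}$$
Replace the threshold by $W_0=9\kappa\bar\delta_1^2$. If $W>W_0$, then $R>2\bar\delta_1$ and $W\le\frac94\kappa R^2$. So (5.10) and (5.11) remain valid for $\rho\le1/(9\kappa N)$.

Lemma 5.5 also gives $\epsilon_2\Theta\le2a(U+W)+C\epsilon_2^2$. Consequently
$$\epsilon_2\dot V\le-2aV+C(\epsilon_2^2+\bar\delta_1^2+\bar\delta_2^2).$$
Scalar comparison, (5.14), and the multiplier estimates of Lemma 5.5 prove (iii).

*Step 4: necessity.* Suppose that the flow tracks $\hat x$, with $r_0\le\bar r$. Fix $t_*$ and $\varepsilon$, and take the corresponding $\eta_0$ and $T$. Set $\alpha=\nu=\delta_1=\delta_2=0$ and fix $\rho<\eta_0$.

Start at $t_0=\min\{t_*,t_f-T\epsilon_2\}$ and use the time $s=(t-t_0)/\epsilon_2\in[0,T]$. As $\epsilon_2\to0$, Gronwall's inequality shows that solutions converge to those of the flow frozen at $t_*$. Every frozen solution with $x(0),\ell(0)$ in the open ball $B(\hat x(t_*);r_0)$ therefore satisfies $\|\ell(T)-\hat x(t_*)\|\le\varepsilon$.

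A stationary point $x_0$ in this ball gives an equilibrium $(x_0,y_0,x_0)$ of the frozen flow. Since $\varepsilon$ is arbitrary, $x_0=\hat x(t_*)$.

Next let $\|\ell_0-\hat x(t_*)\|<r_0/2$, and start from $(w(\ell_0),y^*,\ell_0)$, where $W=0$. For frozen data with $\xi_1=\xi_2=0$, Step 1 does not use (I), and $\Theta=0$. With $\lambda=1$ and $\rho$ small, (5.11) gives
$$U(\ell(T))\le U(\ell_0)+C\rho T.$$
Let $\rho\to0$ and then $\varepsilon\to0$. We obtain
$$0\le U(\ell_0)\le F_{t_*}(\ell_0)-F_{t_*}(\hat x(t_*)).$$
Thus $\hat x(t_*)$ is a local minimizer, and (I) holds. ∎

**Remark 5.9 (Interpretation).** The proximal term alone stabilizes the flow, and the Tikhonov terms enter the bounds only as bias. With $\alpha=\nu=0$ and no disturbances, the choice $\epsilon_2=\sqrt{\epsilon_1}$ in (ii) gives a steady error $O(\epsilon_1^{1/4})$. A fixed small ratio $\epsilon_1/\epsilon_2$ in (iii) gives $O(\epsilon_1)$. Unlike those in [15], the disturbance gains do not grow as the time scales separate. Both analyses take $c$ small, and (5.2) may be the more restrictive threshold.

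**Corollary 5.10 (The flow without a cap).** Assume MFCQ along $\hat x$. Then the set $\mathcal M_*$ of all KKT multipliers along the curve is compact. Let $\Lambda>\max_{\mathcal M_*}\|y\|_\infty$.

(a) Assume (I), and let $\varepsilon>0$. If $\eta$ and $E_0$ are small enough, then $\operatorname{dist}(y(t),\mathcal M_*)\le\varepsilon$ on $[t_0,t_f]$. For small $\varepsilon$, the solution therefore coincides with that of the flow with $\Lambda=\infty$.

(b) Suppose that each $\hat x(t)$ is a local minimizer of (4.1), and that some tube around the curve contains no other KKT point. Then (I) holds for all large $\Lambda$.

In particular, under the hypotheses of [15], their flow satisfies estimate (iii) whenever $\eta$ and $E_0$ are small.

*Proof.* The set $\mathcal M_*$ is closed. An unbounded sequence in it would, after normalization, have a cluster point that contradicts MFCQ.

(a) By (5.12) and (5.14), $\sup_t(U+W)\to0$ as $\eta,E_0\to0$. The solution stays in the compact set where $\|x-\hat x\|\le\bar r$, $\|\ell-\hat x\|\le r_1$, and $y\in Y$. On this set $U+W$ is continuous and nonnegative. It vanishes only if $\ell=\hat x(t)$ and $y\in\mathcal M(t)$. It is therefore bounded away from zero where $\operatorname{dist}(y,\mathcal M_*)\ge\varepsilon$.

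(b) Under MFCQ, Robinson's theorem [11] bounds the distance to the feasible set by a constant times the constraint violation, locally uniformly in $(t,x)$. By compactness, one constant works along the whole curve. Since the $f_t$ are uniformly Lipschitz, $\hat x(t)$ minimizes $F_t$ locally once $\Lambda$ is large.

If stationary points approach the curve, their multipliers cluster in $\mathcal M_*$ and eventually satisfy $\|y\|_\infty<\Lambda$. Such points are feasible, so they are KKT points and lie on the curve. ∎

We finish with the forward Euler scheme. For $t_k=t_0+k\Delta$, let
$$x_{k+1}=x_k-\tfrac{\Delta}{\epsilon_1}\nabla_xK_{t_k}(z_k),\quad y_{k+1}=\Pi_Y\big(y_k+\tfrac\Delta{\epsilon_1}G_{t_k}(x_k)\big),\quad\ell_{k+1}=\ell_k+\tfrac{\Delta}{c\epsilon_2}(x_k-\ell_k),\tag{5.17}$$
where $\Pi_Y$ is the projection onto $Y$.

**Proposition 5.11 (Sampled implementation).** Under the hypotheses of Theorem 5.8(ii) or (iii), there is $\tau>0$ such that, for $\Delta\le\tau\epsilon_1$, the corresponding estimate holds for (5.17) at the times $t_k$, with $\alpha=\nu=\delta_1=\delta_2=0$. The steady error can thus be made $O(\Delta^{1/4})$ and $O(\Delta)$, respectively.

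*Proof.* Interpolate by replacing $\Delta$ with $t-t_k$ in (5.17). Because $Y$ is a box, the interpolant solves (4.2) exactly, with perturbation
$$\xi=(\xi_1,\xi_2)=\Phi_{t_k}(z_k)-\Phi_t(z(t)),\qquad \Phi_t=\big(-\nabla_xK_t,\ G_t,\ (x-\ell)/c\big).$$
The map $\Phi$ is Lipschitz in $(t,z)$. Put $\Sigma=R^2+\rho(\gamma^2+W)$. On $[t_k,t]\subset[t_k,t_{k+1}]$ we have
$$\|\xi\|^2\le C\Delta^2+C\Delta\int_{t_k}^t\|\dot z\|^2,\qquad\epsilon_1^2\|\dot z\|^2\le C(\Sigma+\|\xi\|^2).$$
For small $\tau$, these inequalities give
$$\int_{t_k}^t\|\xi\|^2\le C\int_{t_k}^t(\Delta^2+\tau^2\Sigma).\tag{5.18}$$

Use $V=U+\lambda W$, with $\lambda$ from Step 2. For small $\rho$, (5.9) and Young's inequality give
$$\tfrac{27}cW\le\tfrac\lambda{4\rho}R^2+\tfrac1\rho\|\xi\|^2+C\rho.$$
Under LICQ, (5.16) gives the same bound without the term $C\rho$. Let $\beta=\epsilon_2+\rho$ in case (ii) and $\beta=\epsilon_2^2$ in case (iii). Combining (5.7), (5.8), (5.15), and the bounds on $\Theta$, we get
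$$\epsilon_2\dot V\le-2aV+C\beta-\tfrac\lambda{8\rho}\Sigma+\tfrac2\rho\|\xi\|^2$$
while $\|\ell-\hat x\|\le r_1$.

Multiply by $e^{2at/\epsilon_2}$ and integrate. For small $\tau$, this weight varies by a factor of at most two on each step, and (5.18) lets the $\Sigma$ term absorb the $\xi$ term. The remainder is $C\Delta^2/\rho\le C\epsilon_2^2$. Thus
$$V(t)\le e^{-2a(t-t_0)/\epsilon_2}V(t_0)+C\beta.$$
If $C\beta<v_0$, then $\|\ell-\hat x\|$ never reaches $r_1$. For $2\tau\le c$, the discrete form of (5.13) gives $\|x_k-\ell_k\|\le\max\{2r_0,cM\}$, so the iterates stay in the tube. The estimates now follow from (5.14) and Lemma 5.5. ∎

## 6. Sharpness of the tracking bounds

On $[0,1]$, let $s(t)=\inf_{j\ge0}|t-2^{-j}|$, which is $1$-Lipschitz. Consider
$$\begin{aligned}\min\quad&\tfrac12x_1^2+x_2-\tfrac12(x_3-1-t)^2+x_4\\ \text{s.t.}\quad&\pm(tx_1-s(t))\le x_2,\qquad\pm(x_3-1-t)^2\le x_4.\end{aligned}\tag{6.1}$$
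Its solution is the continuous curve
$$\hat x_1=\min\{t,s(t)/t\},\qquad \hat x_2=|t\hat x_1-s(t)|,\qquad \hat x_3=1+t,\qquad \hat x_4=0,$$
with $\hat x_1(0)=0$. MFCQ holds, and all KKT multipliers satisfy $q_1+q_2=q_3+q_4=1$. Appendix B verifies (EB) with $\Lambda=2$.

Our second problem satisfies LICQ and SSOSC:
$$\min\ \tfrac12(x_1-1-t)^2+x_2\quad\text{s.t.}\quad x_2=0.\tag{6.2}$$

**Theorem 6.1 (Matching lower bounds).** Take $\Lambda=2$ and $c$ as in (5.2). Run the undisturbed flow, with or without the cap, from $x(0)=\ell(0)=\hat x(0)$. Use the exact initial multipliers $q(0)=(\frac12,\frac12,\frac12,\frac12)$ for (6.1) and $p(0)=-1$ for (6.2). Let $E=\max_{[0,1]}\|x-\hat x\|$. For all parameters with $\eta$ sufficiently small,
$$E\ge\tfrac1{100}\big(\sqrt{\epsilon_2}+\sqrt{\epsilon_1/\epsilon_2}+\alpha+\nu\big)\ge\tfrac1{50}\epsilon_1^{1/4}\quad\text{for (6.1)},$$
$$E\ge\tfrac16(\epsilon_2+\alpha^2+\nu)\ge\tfrac16\epsilon_1\quad\text{for (6.2)}.$$

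*Proof.* Here $E_0=0$ and $c\le1/32$. By Theorem 5.8(ii) and Corollary 5.10, we may assume that $\eta\le1/10$, that $\mathcal E\le1/8$, and that the cap is never reached. We may also assume $q_1+q_2,\ q_3+q_4\in[\frac12,2]$ for (6.1), and $|p+1|\le\frac12$ for (6.2). Steps 1–3 concern (6.1).

*Step 1: the term $\sqrt{\epsilon_2}$.* Let $T$ be the largest number $2^{-j}$ with $T^2\le\epsilon_2/24$. Then $\sqrt{\epsilon_2}/10\le T\le1/4$. The first coordinates obey
$$\epsilon_1\dot x_1=-x_1-t(q_1-q_2)-\frac{x_1-\ell_1}c,\qquad\epsilon_2\dot\ell_1=\frac{x_1-\ell_1}c-\nu\ell_1.$$
On $[0,T]$ the square $|x_1|,|\ell_1|\le2T$ is invariant. The first component of (5.13) then gives $|x_1-\ell_1|\le4cT$, so $|\dot\ell_1|\le6T/\epsilon_2$. On $[T-T^2,T]$, the state $x_1$ therefore changes by at most
$$8cT+6T^3/\epsilon_2\le T/2.$$
However, $\hat x_1(T)=0$ and $\hat x_1(T-T^2)=T-T^2\ge3T/4$. Hence $E\ge T/8$, which gives $\sqrt{\epsilon_2}\le80E$.

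*Step 2: the term $\nu$.* Put $\theta=1+t-x_3$, $\mu=1+t-\ell_3$, and $b=q_3-q_4$. Then
$$\epsilon_1\dot\theta=\epsilon_1+(1-2b)\theta+\frac{\mu-\theta}c,\qquad\epsilon_2\dot\mu=\epsilon_2+\nu\ell_3-\frac{\mu-\theta}c,\tag{6.3}$$
with $\ell_3\in[\frac12,3]$. The function $S=\epsilon_1\theta+\epsilon_2\mu$ satisfies $S(0)=0$, $|S|\le\epsilon_2/4$, and
$$\dot S=\epsilon_1+\epsilon_2+\nu\ell_3+(1-2b)\theta.\tag{6.4}$$
Integrating over $[0,1]$ and using $|1-2b|\le5$ gives $\epsilon_2+\nu\le10E$.

*Step 3: the terms $\sqrt\rho$ and $\alpha$.* System (6.3) has positive off-diagonal coefficients, positive forcing, and zero initial data. Hence $\theta,\mu\ge0$. Its second equation and Step 2 give $\mu\le E+c(\epsilon_2+3\nu)\le2E$. Therefore $S\le3\epsilon_2E$.

Let $[0,T']$ be the largest initial interval on which $|b|\le1/4$. On it $q_3,q_4\ge1/8$, so their projections are inactive and
$$\epsilon_1\dot b=2\theta^2-\alpha^2b,\qquad b(0)=0.\tag{6.5}$$
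In particular $b\ge0$. On the same interval, (6.4) and the first equation in (6.3) give
$$S(t)\ge\epsilon_2t+\tfrac12\int_0^t\theta,\qquad\int_0^t\mu\le\int_0^t\theta+c\epsilon_1\theta(t)\le3S(t).$$
Thus $J(t)=\int_0^tS$ satisfies $J\le5\epsilon_2\dot J$. If $T'=1$, then
$$J(1)\ge J(\tfrac12)e^{1/(10\epsilon_2)}\ge e\,\epsilon_2/8>\epsilon_2/4,$$
which contradicts $S\le\epsilon_2/4$.

So $b(T')=1/4$ and $\dot b(T')\ge0$. By (6.5), $\alpha^2\le8E^2$, and
$$\frac14\le\frac{2E}{\epsilon_1}\int_0^{T'}\theta\le\frac{4E\,S(T')}{\epsilon_1}\le\frac{12E^2}{\rho}.$$
Hence $\alpha\le3E$ and $\sqrt\rho\le7E$. Adding the four bounds proves the claim for (6.1).

*Step 4: the regular problem.* For (6.2), the variables $1+t-x_1$ and $1+t-\ell_1$ satisfy (6.3) with $b\equiv1$ and $\ell_1$ in place of $\ell_3$. Integrating (6.4) gives $\epsilon_2+\nu\le2E$. Integrating $\epsilon_1\dot p=x_2-\alpha^2p$ gives $\alpha^2\le2E+\epsilon_1\le4E$. ∎

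**Remark 6.2 (Interpretation).** The term $\sqrt{\epsilon_2}$ comes from non-Lipschitz motion of the minimizer. The term $\sqrt{\epsilon_1/\epsilon_2}$ comes from exact multipliers at which the Lagrangian has negative curvature. The dual state leaves them only after the primal error has grown to this size. A fixed time-scale ratio thus suffices under LICQ, but under MFCQ it can leave an error that does not vanish as the flow is made faster.

## 7. Conclusions

The capped proximal primal–dual flow tracks exactly the isolated curves of local minimizers of the exact penalty. We determined the order of its worst-case error in all four parameters, both under an error bound and under the hypotheses of [15]. Tikhonov regularization does not improve this order in either case. The following questions remain open:

- whether accelerated inner dynamics, in the spirit of [10], can beat the exponent $1/4$, since our lower bounds concern only the flow (4.2);
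- what the sharp rates are when (I) holds but (EB) fails;
- how to select a branch at a bifurcation, where (I) fails.

## Appendix A. Proof of Proposition 5.3

*Local minimality.* This part is classical [6]. Fix $t$ and $\hat y\in\mathcal M(t)$ with $\|\hat y\|_\infty<\Lambda$. Let $I$ index the equalities and the inequalities with $\hat y^i>0$. For some $\kappa>0$,
$$F_t\ge\mathcal L^t(\cdot,\hat y)+\kappa\sum_{i\in I}|G_t^i|,$$
with equality at $\hat x(t)$. For any $k$, the right side is at least $\mathcal L^t(\cdot,\hat y)+k\sum_{I}(G_t^i)^2$ near $\hat x(t)$. This last function has zero gradient at $\hat x(t)$.

Debreu's lemma [4] states that if a symmetric matrix $H$ is positive definite on $\ker A^T$, then $H+kAA^T\succ0$ for large $k$. By SSOSC, the last function therefore has a positive definite Hessian at $\hat x(t)$ for large $k$. Hence $\hat x(t)$ minimizes $F_t$ locally.

*Error bound.* Suppose that it fails for every $r$ and $\sigma$. Then there are $t_j$, $x_j$, and $y_j\in Y_{t_j}(x_j)$ such that, with $\hat x_j=\hat x(t_j)$,
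$$0<s_j:=\|x_j-\hat x_j\|\to0,\qquad\nabla_x\mathcal L^{t_j}(x_j,y_j)=o(s_j).$$
Choose $\hat y_j\in\mathcal M(t_j)$ with $\|\hat y_j\|_\infty\le\Lambda_0$. Along a subsequence, $t_j\to t$, $y_j\to y$, $\hat y_j\to\hat y$, and $(x_j-\hat x_j)/s_j\to v$. The points $y$, $\hat y$, and $\bar y=(y+\hat y)/2$ all lie in $\mathcal M(t)$.

Write $H(\cdot)=\nabla_{xx}^2\mathcal L^t(\hat x(t),\cdot)$. Taylor expansion at $\hat x_j$ and at $x_j$ gives, respectively,
$$\mathcal L^{t_j}(x_j,\hat y_j)-\mathcal L^{t_j}(\hat x_j,\hat y_j)=\tfrac12s_j^2\,v^TH(\hat y)v+o(s_j^2),$$
$$\mathcal L^{t_j}(x_j,y_j)-\mathcal L^{t_j}(\hat x_j,y_j)=-\tfrac12s_j^2\,v^TH(y)v+o(s_j^2).$$
Subtracting,
$$\sum_i(y_j^i-\hat y_j^i)\big(G^i_{t_j}(x_j)-G^i_{t_j}(\hat x_j)\big)=-s_j^2\,v^TH(\bar y)v+o(s_j^2).$$
Every summand is nonnegative, because $y_j$ and $\hat y_j$ are maximizers over a box. Hence $v^TH(\bar y)v\le0$, and every summand is $O(s_j^2)$. Dividing by $s_j$ gives
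$$(y^i-\hat y^i)\langle\nabla G_t^i(\hat x(t)),v\rangle=0\quad\text{for all }i.$$

Let $i$ index an equality, or an inequality with $\bar y^i>0$. If $y^i\ne\hat y^i$, then $v\perp\nabla G_t^i(\hat x(t))$. Otherwise the common value is interior to the $i$th factor of $Y$. Then $G_{t_j}^i(x_j)=G_{t_j}^i(\hat x_j)=0$ for large $j$, and the same orthogonality follows. The unit vector $v$ thus contradicts SSOSC at $\bar y$. ∎

## Appendix B. The error bound in the examples

We take $\Lambda=2$ and work within distance one of $\hat x(t)$. The penalty of (6.1) is the sum of a function of $(x_1,x_2)$ and a function of $(x_3,x_4)$, so it suffices to check each block.

**First block of (6.1).** Put $\mu=|tx_1-s(t)|$. The penalty is convex and is at least $\frac12x_1^2+\mu+|x_2-\mu|$, with equality at the solution. It therefore exceeds its minimum by at least
$$\tfrac12(x_1-\hat x_1)^2+|x_2-\mu|\ge\tfrac16\|(x_1-\hat x_1,\,x_2-\hat x_2)\|^2.$$
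Here we used $|x_2-\hat x_2|\le|x_2-\mu|+|x_1-\hat x_1|$ and $|x_2-\mu|\le2$. Convexity now gives (EB) with $\sigma=1/6$.

**Second block of (6.1).** Put $\theta=x_3-1-t$. The penalty is at least $\theta^2/2$ and vanishes at the solution. Its subgradients are
$$\big((2q_3-2q_4-1)\theta,\ 1-q_3-q_4\big).$$
Suppose that the second component has modulus less than $1/4$. Then no multiplier equals $2$ and at least one is positive. The point is thus feasible with an active constraint, so $x_4=\theta^2$. If $\theta\ne0$, then $q_4=0$ and $q_3>3/4$, and the first component has modulus at least $|\theta|/2$. Hence (EB) holds with $\sigma=1/4$.

**Problem (4.3).** Put $\zeta=(x_1-t,x_2)$. The penalty is at least $\max_iQ_i(\zeta)\ge0$ and vanishes at the solution. Suppose that the last component $1-\sum_iq_i$ of a subgradient has modulus less than $1/4$. As above, $x_3=\max_iQ_i(\zeta)\le\frac12\|\zeta\|^2$, and $q$ is supported on the active constraints. The inner product of the first two components with $\zeta$ is then
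$$2x_3\sum_iq_i\ge\tfrac3{10}\|\zeta\|^2.$$
Hence (EB) holds with $\sigma=1/4$.
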